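# A Short Proof of Finite Termination for a Conical Branch-and-Bound Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of a theorem of Nagai and Kuno on linear programs with an additional reverse convex constraint. Under their boundedness assumptions, and for any tolerance $\epsilon>0$, their conical algorithm terminates. If the problem is feasible, it returns an $\epsilon$-feasible solution at least as good as every feasible one. We derive termination from two elementary inequalities. The first bounds the constraint violation on a relaxed problem by the width of its cone. The second shows that a sum of squared distances contracts at every bisection. The proof needs neither limits of nested cones nor the edge property of optimal solutions, and it gives an explicit bound on the number of iterations.

*Key words and phrases.* reverse convex program, conical algorithm, longest-edge bisection, finite termination.

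## 1 Introduction

Consider minimizing a linear function over a polytope from which an open convex set has been removed. This problem is known as a linear program with an additional reverse convex constraint. One way to solve it globally is to cover the polytope by cones with a common vertex in the removed set, and to replace the nonconvex constraint on each cone by a linear cut. The approach goes back to Tuy [11] for concave minimization, and Muu [8] applied it to the present problem. Nagai and Kuno [9] strengthened the bounding step with a surrogate relaxation. Their main theorem [9, Theorem 4.2] concerns the case where the polytope and the removed set are bounded. It says that, for a positive tolerance $\epsilon$, the algorithm stops on a feasible problem with an $\epsilon$-feasible solution whose value does not exceed the optimal value.

The only proof of this theorem known to us is the original one, which argues by contradiction along an infinite sequence of nested cones. It quotes two results. One is that bisection is exhaustive, so that the cones shrink to a half line. The other is that a reverse convex program of this kind has an optimal solution where an edge of the polytope meets the boundary of the removed set (see [3]). The simplified and alternative convergence proofs for conical algorithms in [4, 7] address a different question, namely concave minimization under $\omega$-subdivision and related rules.

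We will show that the edge property is unnecessary and that the shrinking of the cones takes only a few lines to prove. The first observation is that, on a narrow cone, *every* feasible solution of the relaxed problem is $\epsilon$-feasible. Hence there is no need to locate its optimal solutions. The second is that a simple potential, unlike the diameter itself, contracts at *every* bisection.

The decay of diameters under longest-edge bisection is classical. See Horst [1] and Kearfott [5] for midpoints, and Horst [2] for other division points. The usual argument shows that new edges are short and then counts the steps needed to eliminate the long ones; a recent instance is [6, Proposition 1]. Our estimate for the new vertex is this classical one, and the distance from the new vertex to the farthest vertex also underlies Tuy's eccentricity condition [12]. What we add is to sum the squares of such distances over all vertices, which removes the counting. We have not seen this potential used elsewhere.

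Section 2 fixes the problem and the assumptions, and Section 3 recalls the algorithm. Section 4 proves the two inequalities and then the theorem. Section 5 compares the argument with the original one.

## 2 Problem settings

Let $r\ge 1$ and let $g:\mathbb{R}^r\to\mathbb{R}$ be convex. Given $\mathbf{A}\in\mathbb{R}^{m\times r}$, $\mathbf{D}\in\mathbb{R}^{m\times(n-r)}$, $\mathbf{b}\in\mathbb{R}^m$ and $\mathbf{c}\in\mathbb{R}^r$, the problem is

$$\left|\begin{array}{ll}\text{minimize} & \mathbf{c}^{\mathsf T}\mathbf{x}\\ \text{subject to} & \mathbf{A}\mathbf{x}+\mathbf{D}\mathbf{y}=\mathbf{b},\quad (\mathbf{x},\mathbf{y})\ge\mathbf{0}\\ & g(\mathbf{x})\ge 0.\end{array}\right. \tag{2.1}$$

A pair $(\mathbf{x},\mathbf{y})$ is *$\epsilon$-feasible* if it satisfies the linear constraints and $g(\mathbf{x})\ge-\epsilon$. Put

$$F=\{\mathbf{x}\ge\mathbf{0}\mid \exists\,\mathbf{y}\ge\mathbf{0},\ \mathbf{A}\mathbf{x}+\mathbf{D}\mathbf{y}=\mathbf{b}\},\qquad G=\{\mathbf{x}\in\mathbb{R}^r\mid g(\mathbf{x})<0\}.$$

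We assume throughout that

$$F\text{ and }G\text{ are bounded, and } g(\mathbf{0})<0. \tag{2.2}$$

These conditions are all assumed in [9]. That paper also requires that $F$ have interior points and that $\mathbf{0}$ minimize $\mathbf{c}^{\mathsf T}\mathbf{x}$ over $F$. We need neither requirement.

Write $\mathbf{e}$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Choose $R>0$ such that

$$F\subset K:=\{\mathbf{x}\ge\mathbf{0}\mid \mathbf{e}^{\mathsf T}\mathbf{x}\le R\}.$$

A real-valued convex function on $\mathbb{R}^r$ is Lipschitz on every compact set [10, Theorem 10.4]. Let $L>0$ be a Lipschitz constant of $g$ on $K$.

By (2.2) and continuity, for each $\mathbf{w}\ne\mathbf{0}$ there is a $\beta>0$ with $g(\beta\mathbf{w})=0$. For this $\beta$ we have

$$g(s\mathbf{w})\ge 0\quad\text{for all } s\ge\beta, \tag{2.3}$$

because $0=g(\beta\mathbf{w})\le(\beta/s)\,g(s\mathbf{w})+(1-\beta/s)\,g(\mathbf{0})$.

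## 3 Overview of the Nagai–Kuno algorithm

Each cone $\Delta=\mathrm{cone}(\{\mathbf{w}_1,\dots,\mathbf{w}_r\})$ is stored with its generators. Let

$$T(\Delta)=\mathrm{conv}(\{\mathbf{w}_1,\dots,\mathbf{w}_r\}),\qquad d(\Delta)=\max_{i,j}\|\mathbf{w}_i-\mathbf{w}_j\|.$$

Since the norm is convex, $d(\Delta)$ is the diameter of $T(\Delta)$. The initial cone $\Delta^1$ is the nonnegative orthant, generated by the unit vectors.

Fix $\alpha\in(0,1/2]$. To *bisect* $\Delta$, choose any longest edge $\mathbf{w}_p$–$\mathbf{w}_q$ of $T(\Delta)$ and put

$$\mathbf{w}=(1-\alpha)\mathbf{w}_p+\alpha\mathbf{w}_q.$$

The two *children* of $\Delta$ are obtained by substituting $\mathbf{w}$ for $\mathbf{w}_p$ and for $\mathbf{w}_q$, respectively. Every generator produced from $\Delta^1$ therefore satisfies $\mathbf{w}_i\ge\mathbf{0}$ and $\mathbf{e}^{\mathsf T}\mathbf{w}_i=1$.

The children cover $\Delta$. Indeed, let $\mathbf{x}=\sum_i\mu_i\mathbf{w}_i$ with $\mu_i\ge0$, and let $t=\min\{\mu_p/(1-\alpha),\,\mu_q/\alpha\}$. Then $\mathbf{x}-t\mathbf{w}$ is a nonnegative combination of the $\mathbf{w}_i$ that omits $\mathbf{w}_p$ or $\mathbf{w}_q$.

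For the bounding step, take $\beta_i>0$ with $g(\beta_i\mathbf{w}_i)=0$ and set $\mathbf{V}=[\beta_1\mathbf{w}_1,\dots,\beta_r\mathbf{w}_r]$. The linear programming relaxation on $\Delta$ is

$$\overline{\mathrm P}(\Delta)\ \left|\begin{array}{ll}\text{minimize} & \mathbf{c}^{\mathsf T}\mathbf{x}\\ \text{subject to} & \mathbf{A}\mathbf{x}+\mathbf{D}\mathbf{y}=\mathbf{b},\quad \mathbf{y}\ge\mathbf{0}\\ & \mathbf{x}=\mathbf{V}\boldsymbol\lambda,\quad \boldsymbol\lambda\ge\mathbf{0},\quad \mathbf{e}^{\mathsf T}\boldsymbol\lambda\ge1.\end{array}\right.$$

Its constraints imply $\mathbf{x}\in F$. Thus, whenever it is feasible, it has primal and dual optimal solutions. With $\overline{\boldsymbol\pi}$ an optimal multiplier of $\mathbf{A}\mathbf{x}+\mathbf{D}\mathbf{y}=\mathbf{b}$, the surrogate relaxation is

$$\mathrm S(\Delta)\ \left|\begin{array}{ll}\text{minimize} & \mathbf{c}^{\mathsf T}\mathbf{x}\\ \text{subject to} & \overline{\boldsymbol\pi}^{\mathsf T}(\mathbf{A}\mathbf{x}+\mathbf{D}\mathbf{y}-\mathbf{b})=0,\quad \mathbf{y}\ge\mathbf{0}\\ & \mathbf{x}=\mathbf{V}\boldsymbol\lambda,\quad \boldsymbol\lambda\ge\mathbf{0},\quad g(\mathbf{x})\ge0.\end{array}\right.$$

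Denote the values of these problems by $z(\overline{\mathrm P})$ and $z(\mathrm S)$, with the value $+\infty$ for an infeasible problem. The algorithm of [9] can be written as follows.

**Algorithm Conical_BB.** Set $\mathcal H:=\{\Delta^1\}$ and $z^*:=+\infty$. While $\mathcal H\neq\emptyset$, perform the following iteration.

1. Remove any cone $\Delta$ from $\mathcal H$ and solve $\overline{\mathrm P}(\Delta)$. If $z(\overline{\mathrm P})\ge z^*$, end the iteration.
2. Let $(\overline{\mathbf{x}},\overline{\mathbf{y}},\overline{\boldsymbol\lambda})$ be any optimal solution of $\overline{\mathrm P}(\Delta)$. If $g(\overline{\mathbf{x}})\ge-\epsilon$, set $(\mathbf{x}^*,\mathbf{y}^*):=(\overline{\mathbf{x}},\overline{\mathbf{y}})$ and $z^*:=z(\overline{\mathrm P})$, and end the iteration.
3. Compute $z(\mathrm S)$ and run a local search for (2.1) within $\Delta$. If the search finds a feasible solution of value less than $z^*$, store it as $(\mathbf{x}^*,\mathbf{y}^*)$ and its value as $z^*$.
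4. If $z(\mathrm S)<z^*$, bisect $\Delta$ and add both children to $\mathcal H$.

The cones generated form a binary tree, whose root $\Delta^1$ has depth $0$.

## 4 Two inequalities and finite termination

We first bound the violation of the reverse convex constraint on a relaxed problem.

**Lemma 4.1.** *Every feasible solution $(\mathbf{x},\mathbf{y},\boldsymbol\lambda)$ of $\overline{\mathrm P}(\Delta)$ satisfies $g(\mathbf{x})\ge-LR\,d(\Delta)$.*

*Proof.* Let $\beta_j$ be the smallest of the $\beta_i$, and put $s=\mathbf{e}^{\mathsf T}\mathbf{x}=\sum_i\lambda_i\beta_i$. Since $\mathbf{e}^{\mathsf T}\boldsymbol\lambda\ge1$ and $\mathbf{x}\in F$, we have $\beta_j\le s\le R$. Hence $s\mathbf{w}_j\in K$, and $g(s\mathbf{w}_j)\ge0$ by (2.3). Moreover, $\mathbf{x}/s=\sum_i(\lambda_i\beta_i/s)\mathbf{w}_i$ lies in $T(\Delta)$. Therefore

$$g(\mathbf{x})\ \ge\ g(s\mathbf{w}_j)-Ls\,\|\mathbf{x}/s-\mathbf{w}_j\|\ \ge\ -LR\,d(\Delta).\qquad\square$$

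To see that $d(\Delta)$ becomes small, define

$$\Phi(\Delta)=\sum_{i=1}^r\ \max_{\mathbf{u}\in T(\Delta)}\|\mathbf{w}_i-\mathbf{u}\|^2,\qquad \theta=1-\frac{\alpha(1-\alpha)}{r}\in(0,1).$$

Each term of $\Phi(\Delta)$ is at most $d(\Delta)^2$, with equality for an endpoint of a longest edge. In particular,

$$d(\Delta)^2\le\Phi(\Delta)\le r\,d(\Delta)^2. \tag{4.1}$$

**Lemma 4.2.** *If $\Delta'$ is a child of $\Delta$, then $\Phi(\Delta')\le\theta\,\Phi(\Delta)$.*

*Proof.* Write $d=d(\Delta)$. Since $T(\Delta')\subset T(\Delta)$, the terms of the $r-1$ retained generators do not increase. The discarded generator contributed $d^2$. The new generator $\mathbf{w}$ contributes at most $d^2-\alpha(1-\alpha)d^2$, because expanding the squares gives, for every $\mathbf{u}\in T(\Delta)$,

$$\|\mathbf{w}-\mathbf{u}\|^2=(1-\alpha)\|\mathbf{w}_p-\mathbf{u}\|^2+\alpha\|\mathbf{w}_q-\mathbf{u}\|^2-\alpha(1-\alpha)d^2$$

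(Stewart's identity). Thus $\Phi(\Delta')\le\Phi(\Delta)-\alpha(1-\alpha)d^2\le\theta\,\Phi(\Delta)$ by (4.1). $\square$

We can now prove the theorem of Nagai and Kuno, together with a bound on the number of iterations.

**Theorem 4.3.** *Assume (2.2) and let $\epsilon>0$. Let $H$ be the least nonnegative integer with $2rL^2R^2\theta^H\le\epsilon^2$. Then Conical_BB terminates after at most $2^{H+1}-1$ iterations. If (2.1) is feasible, the algorithm yields an $\epsilon$-feasible solution $(\mathbf{x}^*,\mathbf{y}^*)$ with $\mathbf{c}^{\mathsf T}\mathbf{x}^*\le\mathbf{c}^{\mathsf T}\mathbf{x}$ for every feasible solution $(\mathbf{x},\mathbf{y})$ of (2.1).*

*Proof.* Since $\Phi(\Delta^1)\le2r$, Lemma 4.2 and (4.1) give $d(\Delta)^2\le2r\theta^H$ for any cone $\Delta$ of depth $H$. Hence $LR\,d(\Delta)\le\epsilon$, and by Lemma 4.1 the iteration on $\Delta$ ends in Step 1 or Step 2. The tree therefore has depth at most $H$, and so at most $2^{H+1}-1$ nodes. Each node takes one iteration.

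Now let $(\mathbf{x},\mathbf{y})$ be feasible for (2.1). The leaves of the tree cover $\Delta^1$, so $\mathbf{x}$ lies in some leaf $\Delta$. Write $\mathbf{x}=\mathbf{V}\boldsymbol\lambda$ with $\boldsymbol\lambda\ge\mathbf{0}$. We have $\mathbf{e}^{\mathsf T}\boldsymbol\lambda\ge1$, since otherwise convexity would give

$$g(\mathbf{x})\le(1-\mathbf{e}^{\mathsf T}\boldsymbol\lambda)\,g(\mathbf{0})+\sum_i\lambda_i\,g(\beta_i\mathbf{w}_i)<0.$$

Thus $(\mathbf{x},\mathbf{y},\boldsymbol\lambda)$ is feasible for $\overline{\mathrm P}(\Delta)$. It is also feasible for $\mathrm S(\Delta)$, whatever $\overline{\boldsymbol\pi}$ is. As $\Delta$ was not bisected, its iteration ended with $z^*\le z(\overline{\mathrm P})$ or $z^*\le z(\mathrm S)$. In both cases $z^*\le\mathbf{c}^{\mathsf T}\mathbf{x}$, and $z^*$ never increases afterwards. In particular, the final $z^*$ is finite and equals $\mathbf{c}^{\mathsf T}\mathbf{x}^*$ for the last pair stored. That pair is $\epsilon$-feasible, as is every pair stored in Step 2 or Step 3. $\square$

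Feasibility of (2.1) is left implicit in the statement of [9, Theorem 4.2], but some such proviso is necessary. For example, if $F=[0,1]$, $g(x)=x^2-4$ and $\epsilon=1$, no $\epsilon$-feasible solution exists. On an infeasible problem the algorithm still terminates, either with an $\epsilon$-feasible solution or with $z^*=+\infty$. By Theorem 4.3, the latter outcome certifies infeasibility.

## 5 Comparison with the original proof

Table 5.1 lists the steps of the termination proof in [9] and what takes their place here.

Table 5.1: Ingredients of the two termination proofs

| Proof in [9] | Present proof |
|---|---|
| Extract an infinite sequence of nested cones | Not needed |
| Quote the exhaustiveness of bisection | Lemma 4.2, proved directly |
| Deduce that the points $\beta_i\mathbf{w}_i$ have a common limit | Not needed |
| View $\overline{\mathrm P}(\Delta)$ as a reverse convex program in $(\mathbf{x},\boldsymbol\lambda)$, and quote the edge property to get $\mathbf{e}^{\mathsf T}\overline{\boldsymbol\lambda}=1$ | Not needed |
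| Pass to the limit in $g(\overline{\mathbf{x}})$ | Lemma 4.1, proved directly |

If one is content to quote the decay of diameters, then Lemma 4.1 alone gives termination. The Lipschitz constant serves only to make the bound explicit. For finiteness, uniform continuity of $g$ on $K$ would do, since the proof of Lemma 4.1 places $\mathbf{x}$ within $R\,d(\Delta)$ of a point of $K\setminus G$.

Avoiding the equality $\mathbf{e}^{\mathsf T}\overline{\boldsymbol\lambda}=1$ also settles a small point about ties. The edge property gives this equality for some optimal solution of $\overline{\mathrm P}(\Delta)$, which need not be the one computed. For instance, take $F=[0,2]^2$, $g(\mathbf{x})=\|\mathbf{x}\|^2-1$ and $\mathbf{c}=(0,1)^{\mathsf T}$. Then $\overline{\mathbf{x}}=\overline{\boldsymbol\lambda}=(2,0)^{\mathsf T}$ is optimal for $\overline{\mathrm P}(\Delta^1)$, although $\mathbf{e}^{\mathsf T}\overline{\boldsymbol\lambda}=2$. Lemma 4.1 applies to all feasible solutions, so the choice does not matter.

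We make no claim that the iteration bound is sharp. For $\alpha=1/2$ and $r\ge2$, Kearfott [5] shows that $h$ successive bisections multiply the diameter by at most $(\sqrt3/2)^{\lfloor h/(r-1)\rfloor}$, which is a better rate than Lemma 4.2 provides. The bound also ignores all pruning by $z(\overline{\mathrm P})$ and $z(\mathrm S)$, so it does not measure the practical gain from the surrogate relaxation reported in [9].
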